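\documentclass[a4paper,11pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand\bE{\mathbb E}
\newcommand\bP{\mathbb P}
\newcommand\bR{\mathbb R}
\newcommand\bN{\mathbb N}
\newcommand\bZ{\mathbb Z}
\newcommand\cA{\mathcal A}
\newcommand\cI{\mathcal I}
\newcommand\cM{\mathcal M}
\newcommand\cP{\mathcal P}
\newcommand\1{\mathbf 1}
\newcommand\VaR{\mathrm{VaR}}
\newcommand\CVaR{\mathrm{CVaR}}
\DeclareMathOperator*{\Lim}{Lim}

\title{Calibration of Monotone Risk Measure Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
A value-at-risk (VaR) predictor can have the right exceedance rate and still be `nonsense'. Davis [Stat.\ Risk Model.\ 2016] raised the problem of excluding such predictors by a property of the algorithm alone. We study monotonicity: larger past losses never lower the forecast. Suppose that a deterministic monotone predictor, with any amount of memory, has exceedance probability tending to $1-\beta$ for every continuous i.i.d.\ law. We prove that on such data its conditional coverage is asymptotically dominated in convex order by the Beta$(m,1)$ law, where $m=\beta/(1-\beta)$. When $m$ is an integer this is sharp, and the maximum of the last $m$ losses is a worst possible predictor. The same method gives two impossibility results. A time-invariant monotone predictor that is calibrated for all stationary strongly mixing processes with densities has, on each of them, exactly the exceedances of the unconditional quantile. Monotone predictors of VaR and CVaR that are jointly calibrated for all bounded continuous i.i.d.\ laws must have conditional coverage converging to $\beta$, so no such pair uses a bounded window.

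\medskip\noindent\textsc{JEL classification:} C14 C22 C53 G17

\noindent\textsc{Key words:} Risk measures, calibration, quantile forecasting, monotonicity, convex order.
\end{abstract}
\maketitle

\section{Introduction}
The standard check on a sequence of VaR forecasts is to count the dates on which the loss exceeds the forecast. Davis (2016) showed that the true conditional quantiles pass this calibration test in every model with continuous conditional distributions. He also stressed how little follows from passing it. A forecast that is absurdly high on 95\% of dates and absurdly low on the rest is calibrated at the 95\% level, and its exceedances can be made independent (Engle and Manganelli, 2004; Holzmann and Eulert, 2014). In his Section 5.3 Davis proposed to screen out these `nonsense' predictors by their sensitivity to the data, and left the idea for future research.

We will see that sensitivity to a common shift of the data does not exclude nonsense, but that the \emph{sign} of the sensitivity to each observation does. Throughout, losses form a stationary process $Y=(Y_j)_{j\in\bZ}$ with continuous marginal distribution function $F$. We fix $\beta\in(0,1)$ and write
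\[ p=1-\beta,\qquad m=\beta/p,\qquad \VaR_\beta(F)=\inf\{y:F(y)\ge\beta\}.\]

\begin{definition}\label{def}
A \emph{predictor} is a sequence of Borel functions $g_k:\bR^\bN\to[-\infty,\infty]$, giving forecasts $q_k=g_k(Y_{k-1},Y_{k-2},\ldots)$. It is

\noindent(i) \emph{monotone} if $g_k(y)\le g_k(y')$ whenever $y\le y'$ coordinatewise;

\noindent(ii) \emph{time-invariant} if $g_k$ does not depend on $k$;

\noindent(iii) \emph{calibrated} on a class $\cP$ of processes if $\bP[Y_k>q_k]\to p$ for every $Y\in\cP$.
\end{definition}

Predictors are thus deterministic. An algorithm started at date 1 is the case where $g_k$ uses only its first $k-1$ arguments. For a time-invariant predictor and ergodic data, (iii) is equivalent to Davis's requirement that the relative frequency of exceedances tend to $p$. Monotonicity is one of the axioms of Artzner et al.\ (1999), applied here to the estimator, as in Aichele et al.\ (2025). We assume no continuity, symmetry or equivariance.

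We use three classes. The class $\cI$ consists of the i.i.d.\ processes with continuous $F$, and $\cI_b$ of those in which $F$ also has bounded support. The class $\cM$ consists of the stationary strongly mixing processes whose finite-dimensional distributions have densities.

For i.i.d.\ data the conditional coverage of the forecast is $F(q_k)$. Calibration says that its mean tends to $\beta$; for a nonsense predictor it is nearly a $0$--$1$ variable. Our first result, Theorem \ref{thm:iid}, is that a monotone predictor calibrated on $\cI$ satisfies
\begin{equation}\label{main}
\limsup_{k\to\infty}\bE\,(t-F(q_k))^+\le p\,t^{1/p},\qquad 0\le t\le1,
\end{equation}
for every $Y\in\cI$. If $m$ is an integer, as it is at the levels 90\%, 95\%, 97.5\% and 99\%, the maximum of the last $m$ losses gives equality for all $t$. The rule on which Davis builds his 95\% algorithm, the largest of the last 20 observations, is therefore a worst monotone calibrated predictor at level $20/21$.

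The other two results limit what can be gained by asking for more calibration. If a time-invariant monotone predictor is calibrated on $\cM$, then its exceedances are those of the constant forecast $\VaR_\beta(F)$ (Theorem \ref{thm:dep}). It cannot remove any clustering of exceedances, although the infinite past tells it the model. If monotone predictors of VaR and CVaR are jointly calibrated on $\cI_b$, then $F(q_k)\to\beta$ in probability (Theorem \ref{thm:cvar}). Here calibration becomes sufficient for correctness of the VaR forecast, and as a consequence it cannot be achieved with a bounded window.

The closest earlier work concerns tolerance limits and conformal prediction. The coverage of an order statistic has a Beta law (Wilks, 1941; see also Vovk, 2012). Robbins (1944) showed that a continuous rule whose \emph{whole} coverage distribution is free of $F$ must return one of the observations. Calibration fixes only the mean, and Section \ref{clip} shows that his conclusion then fails even for monotone rules. Bian and Barber (2023) showed that distribution-free marginal coverage is compatible with essentially the worst possible conditional coverage, and Liang and Barber (2025) obtained conditional guarantees from algorithmic stability. Gui, Barber and Ma (2026) bound the cost of enforcing long-run coverage. We know of no earlier bound on conditional coverage that follows from calibration and monotonicity alone.

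Two ingredients of the proofs are borrowed. One is a reliability inequality that goes back to Birnbaum, Esary and Marshall (1966). The other is the idea that on a sufficiently sparse set of inputs an algorithm depends only on their order, familiar from applications of Ramsey's theorem (Moran, Snir and Manber, 1985). The step that carries a bound from those special inputs back to arbitrary data is Proposition \ref{red}(ii).

Section \ref{sec:ex} gives examples that explain the hypotheses, and Section \ref{sec:red} contains the common reduction. The three theorems are proved in Sections \ref{sec:iid}--\ref{sec:cvar}. The reliability inequality is in Appendix \ref{app}.

\section{Examples}\label{sec:ex}
\subsection{A sensitive `nonsense' predictor}
Let $\beta$ be rational and $n$ large, and write
\[\frac{(n+1)\beta-1}{n-1}=\frac rN\]
with integers $0<r<N$. Inspect the $N$ observations that precede the last $n$. If the oldest of them has rank at most $r$ among these $N$, forecast the maximum of the last $n$ observations. Otherwise forecast their minimum. On $\cI$ the mean coverage is
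\[\frac rN\,\frac n{n+1}+\Big(1-\frac rN\Big)\frac1{n+1}=\beta.\]
Adding a constant to the data adds it to the forecast, so Davis's sensitivity in the direction $(1,\ldots,1)$ is exactly one. Yet as $n\to\infty$ the law of $F(q_k)$ tends to the Bernoulli law with mean $\beta$. Thus shift sensitivity cannot replace monotonicity in \eqref{main}. Making the choice with an external coin shows that determinism is needed too.

\subsection{Predictors with a clock}\label{clock}
Consider the quantile tracker
\[q_{k+1}=q_k+\gamma(\1_{(Y_k>q_k)}-p),\qquad\gamma>0,\]
with $q_1$ fixed. Its exceedance frequency tends to $p$ on every bounded sequence (Angelopoulos, Cand\`es and Tibshirani, 2023). It is also monotone: two trajectories differ by a multiple of $\gamma$, and for ordered data they cannot cross. But take data in $[0,1]$, an integer $1/p$, $\gamma=3/p$ and $q_1=-1$. The forecast is then $-1$ on one date in every $1/p$ and at least $2$ on the others. This is nonsense driven by the calendar. It explains why Definition \ref{def}(iii) asks for convergence of the probabilities themselves, and not just of their averages.

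\subsection{A calibrated predictor that is not an order statistic}\label{clip}
Fix $a>0$, let $\mu$ be the median of $y_1,y_2,y_3$, and put
\[g(y)=\mathrm{median}(\mu-a,\,y_1,\,\mu+a).\]
This rule is continuous and monotone, and need not return an observation. For continuous i.i.d.\ variables $Y_0,\ldots,Y_3$, the difference $\bP[Y_0>g(Y_1,Y_2,Y_3)]-\bP[Y_0>Y_1]$ equals
\[\bP[\max(Y_2,Y_3)+a<Y_0<Y_1]-\bP[Y_1<Y_0<\min(Y_2,Y_3)-a].\]
Each term is $\frac12\bP[\min(Y_0,Y_1)-\max(Y_2,Y_3)>a]$. So $g$ is calibrated on $\cI$ at level $\frac12$, and \eqref{main} is not merely a statement about order statistics.

\section{Reduction to binary data}\label{sec:red}
Let $\cP$ be one of $\cI,\cI_b,\cM$. In this section we fix a monotone predictor and numbers $0<p_-\le p_+<1$ such that
\begin{equation}\label{band}
p_-\le\liminf_k\bP[Y_k>q_k]\le\limsup_k\bP[Y_k>q_k]\le p_+\quad\text{for all }Y\in\cP.
\end{equation}
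To avoid repeated passage to subsequences, let $\Lim_k$ denote the limit along a free ultrafilter. On bounded sequences it is linear, preserves order and commutes with continuous functions. An upper bound for $\Lim_k$ that holds for every ultrafilter is an upper bound for $\limsup_k$. For time-invariant predictors $\Lim_k$ can be ignored.

For a process $X$ write $X^-=(X_{-1},X_{-2},\ldots)$, and for an event $E$ put
\[H(X;E)=\Lim_k\bP[E,\ X_0>g_k(X^-)].\]
This is finitely additive in $E$. By stationarity, $H(X;\Omega)\in[p_-,p_+]$ for $X\in\cP$. Monotonicity gives
\begin{equation}\label{comp}
X\le X'\ \text{ and }\ X_0=X'_0\text{ on }E\quad\Longrightarrow\quad H(X;E)\ge H(X';E).
\end{equation}

\subsection{Labellings}
Fix $Y\in\cP$. Let $(\zeta_j)$ and $(\xi_j)$ be i.i.d.\ uniform sequences on $(0,1)$, independent of each other and of $Y$. A \emph{labelling} is a process
\[L_j=\lambda\big((Y_{j+i},\zeta_{j+i})_{|i|\le r}\big)\in\{1,\ldots,K\},\]
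where $\lambda$ is Borel and $r,K$ are finite. When $\cP$ is $\cI$ or $\cI_b$ we require $r=0$.

Suppose that, for each label $i$, we either keep $Y_j$ on all dates with $L_j=i$ or replace it there by $a_i+b_i\xi_j$, with constants $a_i$ and $b_i\ne0$. The resulting process is again in $\cP$. This is clear for $\cI$ and $\cI_b$. For $\cM$, strong mixing is preserved by adjoining independent i.i.d.\ noise and taking functions of finitely many coordinates. Any finite block of the new process equals one of finitely many random vectors with densities, so it has a density.

\subsection{The local rule at a threshold}
For $B\subset\bZ$ let $v_B(a,b)\in\bR^\bN$ have $n$th entry $a$ if $-n\in B$, and $b$ otherwise. We think of $B$ as the set of dates with low losses; only its negative part matters. For an event $E$ and a random set $B$ define
\[R(E,B;a,y,b)=\Lim_k\bP[E,\ g_k(v_B(a,b))\le y].\]
This is nonincreasing in $a$ and $b$ and nondecreasing in $y$. Hence, for a fixed threshold $c\in\bR$, the iterated limit
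\begin{equation}\label{Phi}
\Phi(E,B)=\lim_{a\uparrow c}\ \lim_{y\uparrow c}\ \lim_{b\uparrow c}\ R(E,B;a,y,b)
\end{equation}
exists. It involves only triples with $a<y<b<c$. For a labelling $L$ put
\[\alpha_i^-=\Phi(\{L_0=i\},\{j:L_j<i\}),\qquad \alpha_i^+=\Phi(\{L_0=i\},\{j:L_j\le i\}).\]

\begin{proposition}\label{red}
For every threshold $c$ and every labelling $L$:

\noindent(i) $\sum_i\alpha_i^-\le p_+$ and $\sum_i\alpha_i^+\ge p_-$.

\noindent(ii) If $L_j>i_0$ implies $Y_j\ge c$, then
\[H(Y;Y_0\le c)\le p_+-\sum_{i>i_0}\alpha_i^-.\]
\end{proposition}

\begin{proof}
Fix $c'<c$ and $\delta>0$, and write $B_i=\{j:L_j\le i\}$ for $0\le i\le K$. We first choose points $z_0<z_1<\dots<z_{3K+2}$ in $(c',c)$ such that
\begin{equation}\label{hom}
|R(E,B;a,y,b)-\Phi(E,B)|\le\delta
\end{equation}
for all triples $a<y<b$ of these points and all the finitely many pairs $(E,B)=(\{L_0=i\},B_{i'})$.

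To do so, let $R'(a,y)$ and $R''(a)$ be the results of taking the innermost one and two limits in \eqref{Phi}. It suffices that each of
\[|R''(a)-\Phi|,\qquad|R'(a,y)-R''(a)|,\qquad|R(a,y,b)-R'(a,y)|\]
be at most $\delta/3$. Each of these conditions holds once its last argument is close enough to $c$, given the earlier arguments. So the points can be chosen one at a time.

Put $y_i=z_{3i+1}$ for $0\le i\le K$, and define $Z\in\cP$ by
\[Z_j=z_{3i-1}+(z_{3i}-z_{3i-1})\xi_j\quad\text{when }L_j=i.\]
Then $y_{i-1}<Z_j<y_i$ when $L_j=i$, and
\[v_{B_i}(z_0,z_{3i+2})\le Z^-\le v_{B_i}(z_{3i},z_{3K+2}),\qquad0\le i\le K.\]
In both bounding sequences the two values lie on opposite sides of $y_i$. By monotonicity and \eqref{hom}, $\Lim_k\bP[E,\,g_k(Z^-)\le y_i]$ is within $\delta$ of $\Phi(E,B_i)$ for each of our events $E$. On $\{L_0=i\}$, an exceedance is implied by $g_k(Z^-)\le y_{i-1}$ and implies $g_k(Z^-)\le y_i$. Therefore
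\begin{equation}\label{layer}
\alpha_i^--\delta\le H(Z;L_0=i)\le\alpha_i^++\delta.
\end{equation}
Summing over $i$ and letting $\delta\downarrow0$ proves (i).

For (ii), define a third process $W\in\cP$ by
\[W_j=\begin{cases}Z_j,&L_j>i_0,\\ Y_j,&Y_j\le c',\\ c'-\xi_j,&\text{otherwise.}\end{cases}\]
The first two cases are disjoint by hypothesis. Since $c'<Z_j<c$, we have both $W\le Y$ and $W\le Z$. Two applications of \eqref{comp} give
\begin{align*}
H(Y;Y_0\le c')+H(Z;L_0>i_0)&\le H(W;Y_0\le c')+H(W;L_0>i_0)\\
&\le H(W;\Omega)\le p_+.
\end{align*}
Now use \eqref{layer}, let $\delta\downarrow0$, and then let $c'\uparrow c$, using the continuity of $F$.
\end{proof}

\section{Quantile forecasting with independent data}\label{sec:iid}
\subsection{The worst calibrated predictor}
We prove \eqref{main} in a form that allows for imperfect calibration.

\begin{theorem}\label{thm:iid}
Let $\cP$ be $\cI$ or $\cI_b$, and suppose a monotone predictor satisfies \eqref{band}. Then for every $Y\in\cP$ and $t\in[0,1]$,
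\begin{equation}\label{robust}
\limsup_k\bE\,(t-F(q_k))^+\le p_-\,t^{1/p_-}+(p_+-p_-).
\end{equation}
In particular, if the predictor is calibrated on $\cP$, then
\begin{equation}\label{cx}
\limsup_k\bE\,\psi(F(q_k))\le\int_0^1\psi(u)\,m u^{m-1}\,du
\end{equation}
for every continuous convex $\psi$ on $[0,1]$. When $m$ is an integer, the predictor $q_k=\max(Y_{k-1},\ldots,Y_{k-m})$ is monotone and calibrated on $\cI$, and gives equality in \eqref{cx} for all $F$ and $\psi$.
\end{theorem}

\begin{proof}
By continuity in $t$ we may take $0<t<1$. Choose $c$ with $F(c)=t$. Since $Y_0$ is independent of the past,
\[H(Y;Y_0\le c)=\Lim_k\bE\,(t-F(q_k))^+.\]
The set $B_s=\{j:F(Y_j)\le s\}$ contains each date independently with probability $s$. Put $h(s)=\Phi(\Omega,B_s)$, a nondecreasing function with values in $[0,1]$.

Take a partition $0=s_0<\dots<s_K=1$ with $s_{i_0}=t$, and let $L_j=i$ when $s_{i-1}<F(Y_j)\le s_i$. By independence,
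\[\alpha_i^-=(s_i-s_{i-1})h(s_{i-1}),\qquad\alpha_i^+=(s_i-s_{i-1})h(s_i).\]
Letting the mesh tend to zero in Proposition \ref{red}, we obtain
\begin{equation}\label{two}
\int_0^1h\ge p_-,\qquad\Lim_k\bE\,(t-F(q_k))^+\le p_+-\int_t^1h.
\end{equation}

For $a<b$, the family of sets $B$ with $g_k(v_B(a,b))\le y$ is increasing. Lemma \ref{bem} applies to it, and the inequality there survives all the limits that define $h$. Thus
\[h(s^\theta)\ge h(s)^\theta,\qquad0<s<1,\quad0<\theta\le1.\]
Put $\kappa=1/p_--1$. It follows that if $h(s)\ge s^\kappa$ at some $s\in(0,1)$, then $h(u)\ge u^\kappa$ for all $u\in[s,1)$. So either $h(u)\ge u^\kappa$ throughout $[t,1)$, or $h(u)<u^\kappa$ throughout $(0,t]$. Since $\int_0^1h\ge p_-=\int_0^1u^\kappa du$, both cases give
\[\int_t^1h\ge\int_t^1u^\kappa du=p_-(1-t^{1/p_-}).\]
Together with \eqref{two} this proves \eqref{robust}.

Now let $p_-=p_+=p$, and let $V$ have distribution function $u^m$ on $[0,1]$. Then $\bE V=\beta$ and $\bE(t-V)^+=p\,t^{1/p}$. Every subsequential limit in law $Q$ of $F(q_k)$ has mean $\beta$ and satisfies $\bE(t-Q)^+\le\bE(t-V)^+$ for all $t$. This is the usual criterion for convex order, and \eqref{cx} follows. For the maximum of $m$ observations, $F(q_k)$ has exactly the law of $V$.
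\end{proof}

For a monotone predictor calibrated on $\cI$, two consequences are
\[\limsup_k\bE\,(F(q_k)-\beta)^2\le\frac{\beta p^2}{1+p},\qquad
\limsup_k\bP[1-F(q_k)\ge x]\le e^{1-x/p}.\]
The first is the variance of $V$. The second, for $p\le x\le1$, is Markov's inequality applied to \eqref{main} with $t=1-x+p$. At the 99\% level the root mean square error in conditional coverage is asymptotically below one percentage point. For a nonsense predictor it is about ten.

Requiring local independence of exceedances would not improve \eqref{cx}. For any $d\ge2$ the predictor $\max(Y_{k-d},Y_{k-2d},\ldots,Y_{k-md})$ is also extremal. Any $d$ consecutive exceedance indicators of this predictor are independent, because they use disjoint sets of observations. In particular, the statistic in Davis's Markov chain test has the same limit as under independence. We do not know whether independence at all lags would improve the bound, nor what the best bound is for non-integer $m$.

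\subsection{Comparison of scores}
Davis separates his algorithm from a nonsense predictor by comparing their realized scores. Theorem \ref{thm:iid} limits how badly a monotone calibrated predictor can score. Consider the quantile scores $S(x,y)=(\1_{(x\ge y)}-\beta)(G(x)-G(y))$, with $G$ continuous and nondecreasing (Gneiting, 2011). Write $v=\VaR_\beta(F)$. A forecast $q$ independent of the outcome has expected excess score over $v$ equal to
\[\rho_G(q)=\bE\int_v^q(F(y)-\beta)\,dG(y)\in[0,\infty].\]

\begin{corollary}
Let $\beta\ge\frac12$, and let $q$ be the forecast of a time-invariant monotone predictor calibrated on $\cI$. Let $Y\in\cI$, and let $M$ have distribution function $F^m$. Then $\rho_G(q)\le e\,\rho_G(M)$ for every $G$. If $F$ has a log-concave density and $G(x)=x$, then $\rho_G(q)\le\rho_G(M)$.
\end{corollary}

\begin{proof}
Put $Q=F(q)$. For $0<t\le\beta$, Markov's inequality and \eqref{main} at $t/\beta$ give
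\[\bP[Q\le t]\le(t/\beta)^m\le e\,t^m.\]
For $\beta\le t<1$, \eqref{cx} and the concavity of $1-u^m$ give
\[(1-t)\bP[Q\ge t]\le\bE\,(Q-2t+1)^+\le\int_{2t-1}^1(1-u^m)\,du\le2(1-t)(1-t^m).\]
In particular $0<Q<1$ a.s. The first assertion follows on inserting these bounds in
\[\rho_G(q)=\int_{-\infty}^v(\beta-F(y))\bP[q\le y]\,dG(y)+\int_v^\infty(F(y)-\beta)\bP[q>y]\,dG(y).\]

If $F$ has a log-concave density $f$, then $F$ and $1-F$ are log-concave. Hence
\[(F-\beta)/f=pF/f-\beta(1-F)/f\]
is nondecreasing on the interior of the support. This says that $u\mapsto\int_v^{F^{-1}(u)}(F(y)-\beta)\,dy$ is convex on $(0,1)$. Apply \eqref{cx} and monotone convergence.
\end{proof}

\section{Quantile forecasting with dependent data}\label{sec:dep}
One would like a predictor that is calibrated whatever the serial dependence, and that also responds to recent losses. Without monotonicity this is possible. A single procedure recovers the conditional distribution of any stationary ergodic process from its infinite past (Morvai, Yakowitz and Gy\"orfi, 1996). With monotonicity the situation is quite different.

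\begin{theorem}\label{thm:dep}
Suppose a time-invariant monotone predictor is calibrated on $\cM$. Then for every $Y\in\cM$ and every $k$,
\[\1_{(Y_k>q_k)}=\1_{(Y_k>\VaR_\beta(F))}\quad\text{a.s.}\]
If the conditional law of $Y_k$ given its past a.s.\ has support $\bR$, then $q_k=\VaR_\beta(F)$ a.s.
\end{theorem}

The idea is to create near ties between dates $l$ apart and to break them in two different ways. Calibration in both cases forces the local rule to ignore lag $l$.

\begin{proof}
Write $g$ for the predictor and take $c=\VaR_\beta(F)$ in Section \ref{sec:red}. The iterated limit in \eqref{Phi} exists pointwise for the indicator of $\{g(v_B(a,b))\le y\}$. It is the indicator of an increasing Borel family $\cA$ of sets, and membership of $\cA$ depends only on negative dates. By bounded convergence,
\[\Phi(E,B)=\bP[E,\ B\in\cA].\]

Fix $\eta\in(0,\frac12)$. Let $\chi_j$ be the bit $\1_{(Y_j>c)}$, reversed with probability $\eta$. Put $T_j=\chi_j+U_j$, with $U_j$ uniform on $(0,1)$, and give each date a fair mark $\epsilon_j\in\{0,1\}$. The reversal, $U_j$ and $\epsilon_j$ are independent functions of $\zeta_j$. Given $Y$, the $T_j$ are independent. Their densities $f_j$ are constant on each of $(0,1)$ and $(1,2)$, with values in $\{\eta,1-\eta\}$. Set $B_u=\{j:T_j\le u\}$.

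\smallskip\noindent\emph{Step 1: two ways of breaking ties.}
Fix $l\ge1$ and an interval $J=(s,s']$ whose closure lies in $(0,1)$ or $(1,2)$. Select the pair of dates $(j-l,j)$ when
\[T_{j-l}\in J,\quad T_j\in J,\quad\epsilon_{j-l}=0,\quad\epsilon_j=1.\]
Let $D_1$ and $D_2$ be the sets of earlier and later members of selected pairs. The marks make them disjoint.

Partition $(0,2]$ into cells $(u,u']$ of length at most $\delta$, with $s$ an endpoint. Define a labelling by listing the following groups of dates in order: those with $T_j\le s$, cell by cell; then $D_1$; then $D_2$; then all the others, cell by cell. Define a second labelling by interchanging $D_1$ and $D_2$. By Proposition \ref{red}(i),
\begin{equation}\label{order}
\sum_i\alpha_i^-\text{ for the first labelling}\ \le\ p\ \le\ \sum_i\alpha_i^+\text{ for the second.}
\end{equation}

Labels that come from cells have the same $\alpha_i^\pm$ in both labellings. The sum of $\alpha_i^+-\alpha_i^-$ over these labels is at most the probability that $T_0$ lies within $\delta$ of one of
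\[\inf\{u:B_u\in\cA\},\qquad\inf\{u:B_u\cup D_1\cup D_2\in\cA\}.\]
These two numbers depend on $T_0$ only through $\1_{(T_0\in J)}$. Given $Y$, the marks and the other $T_j$, the variable $T_0$ has density at most one. So the probability is $O(\delta)$. Letting $\delta\downarrow0$ in \eqref{order} leaves
\begin{multline*}
\bP[0\in D_1,\ B_s\in\cA]+\bP[0\in D_2,\ B_s\cup D_1\in\cA]\\
\le\bP[0\in D_2,\ B_s\cup D_2\in\cA]+\bP[0\in D_1,\ B_s\cup D_1\cup D_2\in\cA].
\end{multline*}

We always have $B_s\cup D_1\cup D_2\subset B_{s'}$. On $\{0\in D_2\}$ we also have
\[B_s\cup D_1\supset B_s\cup\{-l\},\qquad B_s\cup D_2\subset B_{s'}\setminus\{-l\}.\]
Given $Y$, the event $\{0\in D_2\}$ has probability $\frac14|J|^2f_0(s)f_{-l}(s)$. It is conditionally independent of the negative parts of $B_s\cup\{-l\}$ and $B_{s'}\setminus\{-l\}$. Similarly $\{0\in D_1\}$ has conditional probability $\frac14|J|^2f_0(s)f_l(s)$, and is conditionally independent of the negative parts of $B_s$ and $B_{s'}$. Dividing by $\frac14|J|^2$ and using $f_j\le1$, we get
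\begin{multline}\label{curl}
\bE\Big[f_0(s)f_{-l}(s)\big(\1_\cA(B_s\cup\{-l\})-\1_\cA(B_{s'}\setminus\{-l\})\big)\Big]\\
\le\bP[B_{s'}\in\cA]-\bP[B_s\in\cA].
\end{multline}

\smallskip\noindent\emph{Step 2: a zero--one law.}
The functions $u\mapsto\bP[B_u\in\cA]$ and $u\mapsto\bP[B_u\setminus\{-l\}\in\cA]$, $l\ge1$, are nondecreasing. Let $s\in(0,2)\setminus\{1\}$ be a continuity point of all of them; this excludes only countably many values. Let $s'\downarrow s$ in \eqref{curl}. Since $f_j\ge\eta$, we find that for every $l$
\[\1_\cA(B_s\cup\{-l\})=\1_\cA(B_s\setminus\{-l\})\quad\text{a.s.}\]

Given $Y$, the events $\{j\in B_s\}$ are independent, with probabilities strictly between 0 and 1. Deleting finitely many specified dates from $B_s$ therefore produces a law that is absolutely continuous with respect to that of $B_s$. By induction,
\[\1_\cA(B_s)=\1_\cA(B_s\setminus\{-1,\ldots,-n\})\quad\text{a.s., for every }n.\]
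Thus $\{B_s\in\cA\}$ agrees a.s.\ with an event in the remote past of the strongly mixing process $T$, and has probability 0 or 1.

By monotonicity there is a constant $\tau$ such that this probability is 0 for $0<s<\tau$ and 1 for $\tau<s<2$. Apply Proposition \ref{red}(i) to the labelling by cells alone, and let $\delta\downarrow0$. This gives $\bP[T_0>\tau]=p$.

\smallskip\noindent\emph{Step 3: return to the data.}
For $s\in(\tau,2)$, let $L_j=2$ if $Y_j>c$ and $T_j>s$, and let $L_j=1$ otherwise. The set $\{j:L_j=1\}$ contains $B_s$, so it belongs to $\cA$ a.s. Hence $\alpha_2^-=\bP[Y_0>c,\,T_0>s]$. Proposition \ref{red}(ii), with $s\downarrow\tau$, yields
\[\bP[Y_0\le c,\ Y_0>g(Y^-)]\le p-\bP[Y_0>c,\,T_0>\tau]=\bP[Y_0\le c,\,T_0>\tau].\]

The events $\{T_0>1\}$ and $\{Y_0>c\}$ differ on a set of probability $\eta$. The events $\{T_0>1\}$ and $\{T_0>\tau\}$ are nested, and their probabilities differ by at most $\eta$. So the right side is at most $2\eta$. As $\eta$ is arbitrary, an exceedance a.s.\ implies $Y_0>c$. Both events have probability $p$, so they coincide a.s.

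Finally, $Y_0$ a.s.\ does not lie strictly between $c$ and $g(Y^-)$. If its conditional law has full support, this forces $g(Y^-)=c$ a.s.
\end{proof}

For example, in a Gaussian first-order autoregression with positive coefficient, the true conditional quantile is a monotone function of the past. Theorem \ref{thm:dep} shows that it cannot be extended to a time-invariant monotone rule calibrated on $\cM$. Every such rule issues a constant forecast in this model, and its successive exceedances are positively correlated. The theorem concerns exact calibration without a clock; it does not cover the tracker of Section \ref{clock}.

\section{Predicting CVaR}\label{sec:cvar}
Put $S^*(x,y)=x+(y-x)^+/p$ and $\Psi_F(x)=\int S^*(x,y)F(dy)$. For continuous $F$ with bounded support, $\Psi_F$ is convex, with
\[\Psi_F'(x)=\frac{F(x)-\beta}p,\qquad\min_x\Psi_F(x)=\CVaR_\beta(F)\]
(Rockafellar and Uryasev, 2000). Let $q_k$ and $e_k$ be the forecasts of two predictors, the second of which is finite on bounded sequences. Following the usual identification of the pair (VaR, CVaR), see Fissler and Ziegel (2016), we call them \emph{jointly calibrated} on $\cI_b$ if
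\begin{equation}\label{joint}
\bP[Y_k>q_k]\to p,\qquad\bE[e_k-S^*(q_k,Y_k)]\to0\qquad\text{for all }Y\in\cI_b.
\end{equation}

\begin{theorem}\label{thm:cvar}
Suppose both predictors are monotone and \eqref{joint} holds. Then for every $Y\in\cI_b$,
\[F(q_k)\to\beta\ \text{ in probability},\qquad\bE\,e_k\to\CVaR_\beta(F).\]
Moreover, there is no $n$ such that every $q_k$ depends only on the last $n$ observations.
\end{theorem}

\begin{proof}
First, $g_k(x,x,\ldots)\to x$ for every $x$. Otherwise, for some $\eta>0$ and along some subsequence, uniform data on $[x,x+\eta]$ would never exceed the forecast, or uniform data on $[x-\eta,x]$ would always exceed it. By monotonicity, if the data lie in $[x,x']$ then
\begin{equation}\label{range}
x-o(1)\le q_k\le x'+o(1),
\end{equation}
with deterministic error terms. Since $|\Psi_F'|\le1/p$, the excess
\[D(Y)=\Lim_k\bE\,\Psi_F(q_k)-\CVaR_\beta(F)\]
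then lies in $[0,(x'-x)/p]$. By \eqref{joint}, $\Lim_k\bE\,e_k=D(Y)+\CVaR_\beta(F)$. Monotonicity of the second predictor therefore gives $D(X)\le D(X')$ whenever $X\le X'$ are in $\cI_b$ and have the same CVaR.

Fix $s\in(0,\beta)$, numbers $a<y<b$, and $\eta\in(0,(b-y)/2)$. Let $B$ contain each date independently with probability $s$, independently of $\xi$. Define
\[(X_j,X'_j)=\begin{cases}(a-\xi_j,\ b-\eta-\eta\xi_j),&j\in B,\\(b-\eta\xi_j,\ b-\eta\xi_j),&j\notin B.\end{cases}\]
Then $X\le X'$, and their quantiles agree above level $s$. Hence $D(X)\le D(X')\le2\eta/p$.

On the other hand, $X^-\le v_B(a,b)$. The distribution function of $X_0$ equals $s$ on $[y,b-\eta]$, so any forecast at or below $y$ has excess at least $(\beta-s)(b-\eta-y)/p$. Thus
\[R(\Omega,B;a,y,b)\,(\beta-s)(b-\eta-y)\le2\eta.\]
Letting $\eta\downarrow0$ shows that $R(\Omega,B;a,y,b)=0$.

Now take any $Y\in\cI_b$. The function $h$ in the proof of Theorem \ref{thm:iid} vanishes on $(0,\beta)$, by what we have just shown. So \eqref{two}, with $t=\beta$, gives $\Lim_k\bE(\beta-F(q_k))^+=0$. This holds for every ultrafilter, and $\bE F(q_k)\to\beta$. Therefore $\bE|F(q_k)-\beta|\to0$. By convexity,
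\[0\le\Psi_F(q_k)-\CVaR_\beta(F)\le p^{-1}|F(q_k)-\beta|\,|q_k-\VaR_\beta(F)|.\]
With \eqref{range} and \eqref{joint} this proves $\bE\,e_k\to\CVaR_\beta(F)$.

Suppose finally that the window has length at most $n$. Under the uniform law on $[0,1]$ we have $q_k\to\beta$ in probability. The same is then true under $F(y)=y^2$ on $[0,1]$, since the likelihood ratio for the window is at most $2^n$. But then $F(q_k)\to\beta^2\ne\beta$, a contradiction.
\end{proof}

The empirical VaR and CVaR of an expanding sample satisfy the hypotheses of the theorem. Monotonicity of $e_k$ cannot be dropped: for integer $m$, the maximum $q_k$ of the last $m$ losses and $e_k=S^*(q_{k-1},Y_{k-1})$ are jointly calibrated with a window of length $m+1$.

Davis traced the difficulty of verifying CVaR to the unobserved tail of the loss distribution. Theorem \ref{thm:cvar} identifies a second difficulty, which is present even for bounded i.i.d.\ data. At the usual levels a monotone moving-window rule can be exactly calibrated for VaR, but no monotone moving-window pair is calibrated for VaR and CVaR together.

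\appendix
\section{The reliability inequality}\label{app}
For finitely many coordinates the following is the inequality behind the closure theorem of Birnbaum, Esary and Marshall (1966); see Barlow and Proschan (1975, Chapter 4). We recall the standard proof and extend it to Borel families.

\begin{lemma}\label{bem}
Let $\cA\subset\{0,1\}^\bN$ be Borel and increasing. Let $r(s)$ be its probability when the coordinates are independent and equal to 1 with probability $s$. Then $r(s^\theta)\ge r(s)^\theta$ for $0<s<1$ and $0<\theta\le1$.
\end{lemma}

\begin{proof}
Suppose first that $\cA$ depends on $n$ coordinates. We use induction, the case $n=0$ being trivial. Let $r_1\ge r_0$ be the probabilities at $s$ of the two sections obtained by fixing the last coordinate. The induction hypothesis gives
\[r(s^\theta)\ge s^\theta r_1^\theta+(1-s^\theta)r_0^\theta=r_0^\theta+(sr_1)^\theta-(sr_0)^\theta.\]
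By concavity, the increment of $x^\theta$ over an interval of length $s(r_1-r_0)$ is at least as large when the interval starts at $sr_0$ as when it starts at $r_0$. So the right side is at least $(r_0+s(r_1-r_0))^\theta=r(s)^\theta$.

A compact increasing set is a decreasing intersection of increasing cylinder sets, so the inequality holds for it too. In general, choose a compact $C\subset\cA$ whose probability at $s$ is close to $r(s)$. The set $\{x:x\ge x'\text{ for some }x'\in C\}$ is compact, increasing and contained in $\cA$. Apply the inequality to this set and pass to the limit.
\end{proof}

\end{document}
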